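\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Hit}{\operatorname{Hit}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\bb}{\mathfrak b}
\newcommand{\sw}{\mathfrak s}
\newcommand{\HH}{\mathcal H}
\newcommand{\rH}{\widetilde H}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{From Loss-Landscape Barriers Back to Approximation Rates\\ in Shallow ReLU Networks}
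\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study holes of every dimension in the sublevel sets of the $\ell_1$-regularized population risk of one-hidden-layer ReLU networks. The depth of a hole is the increase of the level needed to fill it; in dimension zero this is the usual path barrier. For arbitrary data in $\R^n$ with finite second moment and any convex Lipschitz loss, we show that width moves holes to higher dimensions but does not remove them. At width $m$, every $k$-dimensional hole with $k\le m-3$ has depth $O((m-k)^{-1/2})$. Conversely, the depths control the optimal values $e(l)$ of narrower networks: for $l>\log_2m$, the gap $e(l)-e(m)$ is at most the sum of the largest depths in dimensions below $n(m-l)$. For a permutation-symmetric barrier this becomes an equivalence, and the barrier decays like $m^{-s}$ exactly when $e(m)-e_\infty$ does. Finally, unless one neuron is already optimal, the largest depth does not tend to zero. Every large prime width carries a hole whose depth is bounded below independently of $m$ and whose dimension is within a constant of one of $m,2m,\ldots,nm$. For scalar inputs with bias, we locate such holes at every width.
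\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks whether widening a shallow ReLU network removes the holes in the sublevel sets of its regularized risk. We measure a hole by its depth, the amount by which the level must be raised to fill it. The answer relates these depths, in both directions, to approximation by narrower networks.

Freeman and Bruna \cite{FB} showed that holes of dimension zero, which are barriers between path components, become shallow as the width $m$ grows. Baturin \cite{Baturin} treated convex Lipschitz losses and derived a barrier rate from the decay of $e(l)-e_\infty$, where $e(l)$ is the optimal value at width $l$. In input dimension $n\ge2$, the resulting bound is $O(m^{-1/(n+1)})$ uniformly in the level. Two questions remain. Does the rest of the topology disappear in the same way? And does a landscape with shallow holes force good approximation?

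The one-dimensional model suggests the answers. Its sublevels are connected for $m\ge4$ \cite{Baturin}, yet between the levels $e(2)$ and $e(1)$ they have the homology of the sphere $S^{m-2}$ (Remark~\ref{rem:rays}). Each added neuron raises the dimension of the hole by one. The depth stays equal to the approximation gap $e(1)-e(2)$. We prove that versions of these facts hold for every data distribution.

Write $\bb_{m,k}$ for the largest depth of a $k$-dimensional hole at width $m$. Our contributions are as follows.
\begin{enumerate}
\item We prove $\bb_{m,k}\le 11\Gamma(m-k-2)^{-1/2}$, where the explicit constant $\Gamma$ involves the input only through its second moment (Theorem~\ref{thm:direct}). Barrier decay therefore holds in all dimensions $k$ with $m-k\to\infty$.
\item We prove the inverse inequality
\[
e(l)-e(m)\le\sum_{k<n(m-l)}\bb_{m,k}
\]
for $\log_2m<l<m$, and for all $1\le l<m$ when $m$ is a power of two (Theorem~\ref{thm:inverse}). For a symmetric barrier we obtain an equivalence between barrier rates and approximation rates, with no loss in the exponent (Corollary~\ref{cor:equiv}).
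\item We prove that $\sup_k\bb_{m,k}$ does not tend to zero for \emph{any} problem with $e(1)>e_\infty$. At all large prime widths, holes of width-independent depth occur in every interval of levels between $e_\infty$ and $e(1)$ (Theorem~\ref{thm:survive}). This is our main result.
\item For scalar inputs with bias, we prove $\bb_{m,m-l}\ge e(l-1)-e(l)$ for all $2\le l\le m$ (Theorem~\ref{thm:scalar}). Thus every gain from an additional neuron leaves a hole in every wider network.
\end{enumerate}

The lower bounds concern the given problem, not a specially constructed distribution. They need no genericity or smoothness, and the data need not have finite support. None of the results concerns training dynamics.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} defines the model and the barriers. Section~\ref{sec:direct} proves the upper bound, Section~\ref{sec:inverse} the inverse results, and Section~\ref{sec:survive} the survival of deep holes. Section~\ref{sec:discussion} states the limitations.

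\section{Related Work}\label{sec:related}

\subsection{Sublevel-set topology}
The closest work is Baturin \cite{Baturin}, whose model and hypotheses we keep. Like Freeman and Bruna \cite{FB}, that paper constructs paths by compressing the endpoints and relocating the freed neurons. Our upper bound instead uses dual certificates, which handle all dimensions at once. Venturi, Bandeira, and Bruna \cite{Venturi}, Nguyen \cite{Nguyen}, and Kim, Mishkin, and Pilanci \cite{KMP} exclude spurious valleys or prove connectedness once the width exceeds an intrinsic dimension or the sample size. Kuditipudi et al.\ \cite{Kuditipudi} and Shevchenko and Mondelli \cite{SM} connect dropout-stable solutions. In the other direction, Huang et al.\ \cite{Huang} construct one target with suboptimal local minima at every width. These results concern paths and local minima, rather than holes of positive dimension.

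\subsection{Barcodes and Betti numbers}
Barannikov et al.\ \cite{Barannikov} compute barcodes of local minima for small networks. Bucarelli et al.\ \cite{Bucarelli} give upper bounds on Betti numbers of empirical sublevels for Pfaffian activations. A Betti number counts holes but does not measure their depth. We know of no published width-dependent bounds on depths in positive dimensions, and of no published theorem that derives approximation rates from them.

\subsection{Symmetry and topological methods}
Simsek et al.\ \cite{Simsek} show that one spare neuron connects the permuted copies of a network. The upper bound in Theorem~\ref{thm:swap} extends this observation through the connectivity of deleted products \cite{BSS,BK}. Our lower bounds use Smith theory \cite{Bredon} and the Euler-class argument for elementary abelian groups from the topological Tverberg theorem \cite{Ozaydin,Volovikov}. They also use an index in the tradition of Fadell and Husseini \cite{FH} and Steenrod's computation for cyclic powers \cite{SE}. Shelukhin \cite{Shelukhin} combined Smith theory with barcodes at prime iterates in Hamiltonian dynamics. The incidence-space argument in Lemma~\ref{lem:acyclic} follows Agrachev's method for quadratic inequalities \cite{AL}. The new ingredient in our main theorem is that, up to a small change of level, the index of a sublevel lies near a multiple of the width.

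\subsection{Approximation theory}
Sampling gives the classical rate $l^{-1/2}$ \cite{Barron}, and Siegel and Xu \cite{SX} obtain sharp rates and width estimates for ReLU dictionaries. Lemma~\ref{lem:width} is an instance of the low-$M^*$ estimate \cite{PT}, proved by the symmetrization argument presented in \cite{Vershynin}. DeVore, Howard, and Micchelli \cite{DHM} use Borsuk's theorem to bound approximation errors from below. Here the same type of theorem bounds them from above, because it produces a good network with repeated neurons.

\section{Model and Quantities}\label{sec:model}

Let $B$ be the closed unit ball of $\R^n$, let $D$ be its interior, and put $\phi_w(x)=\relu(w^\top x)$. For a random pair $(X,Y)$, let $L^2$ denote the square-integrable functions of $X$, and set $R(f)=\E\,\mathcal L(Y,f(X))$. On $\mathcal W_m=B^m\times\R^m$ we consider
\[
F_m(W,\theta)=R\Bigl(\sum_{i=1}^m\theta_i\phi_{w_i}\Bigr)+\kappa\norm{\theta}_1,
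\qquad
\Omega_m(\lambda)=\{F_m\le\lambda\},
\]
where $\kappa>0$ and $w_1,\ldots,w_m$ are the rows of $W$. The following hypotheses, taken from \cite{Baturin}, hold throughout.

\begin{assumption}[Standing hypotheses]
Both $\sigma^2:=\E\norm{X}_2^2$ and $\E|\mathcal L(Y,0)|$ are finite. Almost surely, $\mathcal L(Y,\cdot)$ is convex and $L$-Lipschitz. The risk of every network is at least a finite constant $\underline R$.
\end{assumption}

In particular, $R$ is convex and $L$-Lipschitz on $L^2$. Put
\[
e(l)=\min F_l,\qquad e(0)=R(0),\qquad e_\infty=\lim_{l\to\infty}e(l),
\qquad T=\frac{e(0)-\underline R}{\kappa},\qquad \Gamma=LT\sigma .
\]
The sequence $e(l)$ is nonincreasing, and $F_m\le e(0)$ implies $\norm\theta_1\le T$. We write $\rH_k$ for reduced singular homology, with integer coefficients unless others are shown.

\begin{definition}[Barrier in dimension $k$]
For $k\ge0$, let
\[
\bb_{m,k}(\lambda)=\inf\bigl\{\varepsilon\ge0:\
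\rH_k(\Omega_m(\lambda))\to\rH_k(\Omega_m(\lambda+\varepsilon))\text{ is zero}\bigr\},
\qquad
\bb_{m,k}=\sup_\lambda\bb_{m,k}(\lambda).
\]
\end{definition}

Thus $\bb_{m,k}(\lambda)$ is the increase of level after which every $k$-cycle of $\Omega_m(\lambda)$ bounds. For $k=0$ it is the sublevel thickening of \cite{Baturin}. It is finite, since shrinking $\theta$ and then $W$ contracts $\Omega_m(\lambda)$ whenever $\lambda\ge e(0)$.

We next eliminate the output layer. For a finite set $S\subset B$, let
\[
J(S)=\min_{\theta\in\R^S}\Bigl\{R\Bigl(\sum_{w\in S}\theta_w\phi_w\Bigr)+\kappa\norm\theta_1\Bigr\}.
\]
Write $J(W)$ for the value of $J$ on the set of rows of $W$. Merging equal rows does not increase the penalty, so $J(W)=\min_\theta F_m(W,\theta)$. Also $J(S)\ge e(|S|)$. Define
\[
O_m(\lambda)=\{W\in D^m:J(W)<\lambda\}.
\]

\begin{lemma}[Reduction to the first layer]\label{lem:reduce}
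\leavevmode
\begin{enumerate}
\item[(a)] If every point of $S$ is within distance $\rho$ of $S'$, then $J(S')\le J(S)+\Gamma\rho$. Hence $O_m(\lambda)$ is open, and it is nonempty exactly when $\lambda>e(m)$.
\item[(b)] The sets $\{F_m<\lambda\}$ and $O_m(\lambda)$ have isomorphic homology, compatibly with the inclusions between levels.
\item[(c)] Let $\varepsilon\ge0$. If $\rH_k(O_m(\lambda))\to\rH_k(O_m(\lambda+\varepsilon))$ is nonzero, then $\bb_{m,k}(\lambda)\ge\varepsilon$. If it is zero for every $\lambda$, then $\bb_{m,k}\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a minimizer on $S$ and move each coefficient to a nearest point of $S'$. The penalty does not increase. Since $\norm{\phi_w-\phi_{w'}}_{L^2}\le\sigma\norm{w-w'}_2$, the predictor changes by at most $T\sigma\rho$ in $L^2$.

For (b), let $O'=\{W\in B^m:J(W)<\lambda\}$. Near each point of $O'$, one fixed vector $\theta$ gives $F_m<\lambda$. By convexity in $\theta$, a partition of unity combines these vectors into a continuous section of the projection $\{F_m<\lambda\}\to O'$. Linear interpolation to this section shows that the projection is a homotopy equivalence. Multiplication by $1-t$, for small $t$, pushes any compact subset of $O'$ into $O_m(\lambda)$. Hence $O_m(\lambda)\subset O'$ induces an isomorphism on homology.

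Part (c) follows from (b) and the inclusions $\{F_m<t\}\subset\Omega_m(t)\subset\{F_m<t'\}$ for $t<t'$.
\end{proof}

\begin{remark}[The two-ray model]\label{rem:rays}
Let $n=1$ and $m\ge2$. The deformation $w\mapsto\sgn(w)|w|^t$, with $t$ decreasing from $1$ toward $0$, does not increase $J$. It pushes each compact subset of $\{W\in D^m:J(\sgn W)<\lambda\}$ into $O_m(\lambda)$, so these two sets have the same homology. For $e(2)<\lambda\le e(1)$, the former consists of the vectors with entries of both signs and is homotopy equivalent to $S^{m-2}$. At higher levels it is contractible or equal to $D^m\setminus\{0\}$. Consequently,
\[
\bb_{m,k}=0\quad(k<m-2),\qquad \bb_{m,m-2}=e(1)-e(2).
\]
\end{remark}

\section{A Finite-Width Filling Bound}\label{sec:direct}

For $\xi\in L^2$, define $g_\xi\in C(B)$ by $g_\xi(w)=\langle\xi,\phi_w\rangle$. These functions are the dual certificates for $J$. Their Kolmogorov widths in the supremum norm are
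\[
d_N=\inf_{\substack{V\subset C(B)\\ \dim V\le N}}\ \sup_{\norm\xi_{L^2}\le1}\dist(g_\xi,V).
\]

\begin{lemma}[Width of the certificate class]\label{lem:width}
For every $N\ge1$, we have $d_N\le\sqrt{8\pi}\,\sigma/\sqrt N$.
\end{lemma}

\begin{proof}
Let $Z$ be the centered Gaussian process on $B$ with covariance $\langle\phi_w,\phi_{w'}\rangle$. Its increment variances are at most those of $w\mapsto w^\top\zeta$, where $\zeta\sim\mathcal N(0,\E XX^\top)$. It therefore has a continuous version, and the Sudakov--Fernique inequality gives $\E\sup Z\le\E\norm\zeta_2\le\sigma$. Since $Z(0)=0$, we get $\E\norm Z_\infty\le2\sigma$.

Take independent copies $Z_1,\ldots,Z_N$. For a signed measure $\mu$ on $B$, put $f_\mu=\int\phi_w\,d\mu$ and $Z_j(\mu)=\int Z_j\,d\mu$. Then $\E|Z_j(\mu)|=\sqrt{2/\pi}\,\norm{f_\mu}_{L^2}$. Symmetrization and the contraction principle \cite{LT}, with independent signs $\epsilon_j$, give
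\[
\E\sup_{\norm\mu_{\rm TV}\le1}\Bigl(\sqrt{2/\pi}\,\norm{f_\mu}_{L^2}-\frac1N\sum_j|Z_j(\mu)|\Bigr)
\le2\,\E\Bigl\lVert\frac1N\sum_j\epsilon_jZ_j\Bigr\rVert_\infty
\le\frac{4\sigma}{\sqrt N}.
\]
Fix a realization for which the supremum is at most $4\sigma/\sqrt N$, and let $V$ be the span of the $Z_j$. Every $\mu$ of norm at most one that annihilates $V$ satisfies $\norm{f_\mu}_{L^2}\le\sqrt{8\pi}\,\sigma/\sqrt N$. By the Hahn--Banach theorem, $\dist(g_\xi,V)$ is the supremum of $\langle\xi,f_\mu\rangle$ over these measures.
\end{proof}

\begin{lemma}[Finite-dimensional certificates]\label{lem:acyclic}
Let $Q$ be a compact convex subset of a subspace of $C(B)$ of dimension at most $N$, let $t\ge0$, and put
\[
O=\{W\in D^m:\max_i|v(w_i)|>t\text{ for every }v\in Q\}.
\]
Then $\rH_k(O)=0$ for $0\le k\le m-N-2$.
\end{lemma}

\begin{proof}
We may assume $O\ne\varnothing$. We use sheaf cohomology with compact supports \cite{Iversen}. Alexander duality states that $H_c^q(A)\cong H_{d-q}(\R^d,\R^d\setminus A)$ for closed $A\subset\R^d$. It applies in $D\cong\R^n$ and in $D^m\cong\R^{nm}$.

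For $v\in Q$, the set $A_v=\{w\in D:|v(w)|\le t\}$ is closed in $D$, and it is a proper subset because $O\neq\varnothing$. Hence $H^q_c(A_v)=0$ for $q\ge n$. The K\"unneth formula gives $H_c^q(A_v^m)=0$ for $q>(n-1)m$.

Consider the closed subset $I=\{(W,v):W\in A_v^m\}$ of $D^m\times Q$ and its projection $f:I\to Q$. In the Leray spectral sequence
\[
H^a(Q;R^bf_!\Z)\ \Longrightarrow\ H_c^{a+b}(I),
\]
the coefficient sheaf has stalks $H_c^b(A_v^m)$. The terms therefore vanish for $b>(n-1)m$. They also vanish for $a>N$, because $\dim Q\le N$. Thus $H_c^q(I)=0$ for $q>(n-1)m+N$.

The other projection maps $I$ properly onto the closed set $D^m\setminus O$, with compact convex fibers. By the Vietoris--Begle theorem it induces an isomorphism on $H_c^*$. Alexander duality now gives
\[
\rH_k(O)\cong H_c^{nm-k-1}(D^m\setminus O)\cong H_c^{nm-k-1}(I),
\]
and this group vanishes for $k\le m-N-2$.
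\end{proof}

\begin{theorem}[Barrier decay in dimensions below the width]\label{thm:direct}
For $0\le k\le m-3$,
\[
\bb_{m,k}\le2LT\,d_{m-k-2}\le\frac{11\,\Gamma}{\sqrt{m-k-2}}.
\]
\end{theorem}

\begin{proof}
Put $N=m-k-2$, and fix a level $\lambda$ and a number $\delta>Ld_N$. Choose $V$ of dimension at most $N$ such that $\dist(g_\xi,V)\le\delta$ whenever $\norm\xi_{L^2}\le L$. The set
\[
\Xi=\{\xi\in L^2:R(f)\ge\lambda+\langle\xi,f\rangle\text{ for all }f\in L^2\}
\]
is convex, and its elements have norm at most $L$. Let $Q$ consist of the $v\in V$ at distance at most $\delta$ from $\{g_\xi:\xi\in\Xi\}$. It is compact and convex. Define $O$ as in Lemma~\ref{lem:acyclic}, with $t=\kappa+\delta$. We claim that
\begin{equation}\label{eq:sandwich}
O_m(\lambda-2\delta T)\subset O\subset O_m(\lambda).
\end{equation}

Fix $W\in D^m$, let $\theta$ minimize $F_m(W,\cdot)$, and let $f^*$ be the corresponding predictor. By optimality, some $\xi\in\partial R(f^*)$ satisfies $|g_\xi(w_i)|\le\kappa$ for all $i$ and $\langle\xi,f^*\rangle=-\kappa\norm\theta_1$. The subgradient inequality reads $R(f)\ge J(W)+\langle\xi,f\rangle$. If $J(W)\ge\lambda$, then $\xi\in\Xi$, and a best approximation of $g_\xi$ from $V$ shows that $W\notin O$. This proves the second inclusion.

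If $W\notin O$, then for every $\eta>0$ some $\xi\in\Xi$ satisfies $|g_\xi(w_i)|\le\kappa+2\delta+\eta$ for all $i$. Therefore
\[
J(W)\ge\lambda+\sum_i\theta_ig_\xi(w_i)+\kappa\norm\theta_1\ge\lambda-(2\delta+\eta)T.
\]
Letting $\eta\downarrow0$ proves the first inclusion.

By Lemma~\ref{lem:acyclic}, the composite inclusion in \eqref{eq:sandwich} is zero on $\rH_k$. Lemma~\ref{lem:reduce}(c) gives $\bb_{m,k}\le2\delta T$. Let $\delta\downarrow Ld_N$, and use Lemma~\ref{lem:width} and $2\sqrt{8\pi}<11$.
\end{proof}

\section{Inverse Transfer from Barriers to Approximation}\label{sec:inverse}

A first layer that is fixed by a group of row permutations has repeated rows, so it belongs to a narrower network. We show that shallow holes force such a fixed point to exist at a low level. Let $\nu(m)$ be the number of ones in the binary expansion of $m$. Every integer $l>\log_2m$ satisfies $l\ge\nu(m)$.

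\begin{theorem}[Inverse theorem]\label{thm:inverse}
If $\nu(m)\le l<m$, then
\begin{equation}\label{eq:inverse}
e(l)-e(m)\le\sum_{k=0}^{n(m-l)-1}\bb_{m,k}.
\end{equation}
\end{theorem}

\begin{proof}
By repeatedly halving terms of the binary expansion, write $m=2^{a_1}+\dots+2^{a_l}$. Divide the rows into blocks of these sizes. Let $G=\prod_i(\Z/2)^{a_i}$ act with its $i$th factor translating the $i$th block. Let $V\subset\R^{nm}$ be the orthogonal complement of the fixed subspace. Its dimension is $q=n(m-l)$.

Suppose that \eqref{eq:inverse} fails. Choose levels
\[
e(m)<\lambda_0<\dots<\lambda_q<e(l),\qquad \lambda_{k+1}-\lambda_k>\bb_{m,k}.
\]
A fixed point $W$ has at most $l$ distinct rows, so $J(W)\ge e(l)$. Orthogonal projection therefore maps $O_m(\lambda_q)$ equivariantly into $V\setminus\{0\}$.

Let $P$ be the cellular chain complex of $EG$, which is a free $\Z G$-resolution of $\Z$. We construct an augmentation-preserving equivariant chain map in degrees at most $q$ that sends $P_k$ into $C_k(O_m(\lambda_k))$. Send each free generator of $P_0$ to a point of $O_m(\lambda_0)$. Suppose the map is defined through degree $k<q$. The boundary of a generator of $P_{k+1}$ is sent to a reduced $k$-cycle in $O_m(\lambda_k)$. By Lemma~\ref{lem:reduce}(c), this cycle bounds in $O_m(\lambda_{k+1})$. Send the generator to a filling and extend equivariantly.

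Projecting and reducing modulo two gives an augmentation-preserving equivariant chain map
\[
P_{\le q}\longrightarrow C_*(V\setminus\{0\};\F_2).
\]
The target has reduced homology only in degree $q-1$. The obstruction to such a map is therefore one class in $H^q(G;\F_2)$, independent of the choices in lower degrees. Computing it from a nowhere-zero section over the $(q-1)$-skeleton of $BG$ identifies it with the top Stiefel--Whitney class of $EG\times_GV$ \cite[\S12]{MS}. Since $V$ is a sum of $q$ nontrivial characters, this class is a product of $q$ nonzero linear forms in the polynomial ring $H^*(G;\F_2)$. It is nonzero, which is a contradiction.
\end{proof}

For $n=l=1$ and $m$ a power of two, Remark~\ref{rem:rays} gives equality in \eqref{eq:inverse}, with only the last term contributing. In general, therefore, neither the constant nor the range of summation can be reduced.

\begin{corollary}[Barrier rate implies approximation rate]\label{cor:inverse}
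For every $l\ge1$,
\[
e(l)-e_\infty\le\sum_{m>l}\ \sum_{k<n}\bb_{m,k}.
\]
In particular, if $\max_{k<n}\bb_{m,k}=O(m^{-1-s})$ with $s>0$, then $e(l)-e_\infty=O(l^{-s})$. If these barriers vanish for all $m>l$, then $l$ neurons attain $e_\infty$.
\end{corollary}

\begin{proof}
For $m\ge2$ we have $\nu(m)\le m-1$. Apply Theorem~\ref{thm:inverse} to consecutive widths and sum.
\end{proof}

Restricting attention to symmetric families gives a barrier whose rate is exactly the approximation rate.

\begin{definition}[Exchange barrier]
For even $m$, let $\tau$ exchange neurons $i$ and $i+m/2$ for all $i\le m/2$. Put
\[
\sw_{m,k}=\inf_\gamma\max_{x\in S^k}F_m(\gamma(x))-e(m),
\]
where $\gamma:S^k\to\mathcal W_m$ ranges over continuous maps with $\gamma(-x)=\tau\gamma(x)$.
\end{definition}

For $k=1$, this is the least excess over $e(m)$ at which some network can be joined to its exchanged copy.

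\begin{theorem}[Two-sided comparison]\label{thm:swap}
For even $m$ and $0\le k\le m/2$,
\[
e\bigl(m-\lfloor k/n\rfloor\bigr)-e(m)\le\sw_{m,k}\le e(m-k)-e(m).
\]
\end{theorem}

\begin{proof}
Put $j=\lfloor k/n\rfloor$. For an admissible $\gamma$, the differences $(w_i-w_{i+m/2})_{i\le j}$ define an odd map $S^k\to\R^{nj}$. It has a zero by the Borsuk--Ulam theorem. The network at that zero has at most $m-j$ distinct rows, which proves the lower bound.

For the upper bound, put $l=m-k$. Let $\Delta$ be the space of tuples $(t_1,\ldots,t_l)$ of probability vectors in $\R^m$ with pairwise disjoint supports. This deleted product is nonempty and $(m-l-1)$-connected \cite{BSS,BK}. The involution $\tau$ acts on it by permuting coordinates. We obtain an equivariant map $S^k\to\Delta$ one dimension at a time, by extending over a hemisphere and reflecting.

Take a width-$l$ minimizer with rows $v_a$ and coefficients $\alpha_a$. With $t'_{ai}=(t_{ai}-1/(2m))_+$, define
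\[
w_i=\sum_{a=1}^l\min\{1,2mt_{ai}\}\,v_a,
\qquad
\theta_i=\sum_{a=1}^l\alpha_a\frac{t'_{ai}}{\sum_{i'}t'_{ai'}}.
\]
The denominators are at least $1/2$, and each sum over $a$ has at most one nonzero term. Moreover, $w_i=v_a$ whenever $t'_{ai}>0$. This gives a continuous equivariant map $\Delta\to\mathcal W_m$ on which the predictor and the penalty are those of the minimizer. Its objective is constantly $e(l)$.
\end{proof}

\begin{corollary}[Equivalence of rates]\label{cor:equiv}
For every $s>0$,
\[
e(l)-e_\infty=O(l^{-s})
\quad\Longleftrightarrow\quad
\sw_{m,m/2}=O(m^{-s})\ \text{ for even }m.
\]
\end{corollary}

\begin{proof}
The forward implication follows from $\sw_{m,m/2}\le e(m/2)-e_\infty$. Conversely, given a large $l$, put $j=\lfloor l/(2n-1)\rfloor$ and $m=2nj$. Then $m-j\le l$ and $m\ge(1+\frac1{2n})l$. Theorem~\ref{thm:swap} gives $e(l)-e(m)\le\sw_{m,m/2}\le Cl^{-s}$. Repeat with $m$ in place of $l$ and sum the geometric series.
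\end{proof}

\section{Barriers That Survive Widening}\label{sec:survive}

We begin with a qualitative statement that holds at every width.

\begin{proposition}[No acyclic sublevel below the one-neuron value]\label{prop:smith}
If $e(m)<\lambda\le e(1)$, then $\{F_m<\lambda\}$ has nonzero reduced homology.
\end{proposition}

\begin{proof}
Otherwise $O_m(\lambda)$ has the mod $2$ homology of a point. Smith's theorem states that the fixed set of a smooth involution of such a manifold again has the mod $2$ homology of a point \cite[Ch.~III]{Bredon}. The fixed set of a transposition of two rows is a copy of $O_{m-1}(\lambda)$. By induction, $O_1(\lambda)$ is nonempty, contrary to $\lambda\le e(1)$.
\end{proof}

This proposition gives no depth. Theorem~\ref{thm:inverse} bounds only a sum, which could be spread over about $nm$ holes of depth $O(1/m)$. To exclude that possibility, we use an integer index that must increase whenever holes are filled. We then find a fixed interval of levels on which the index takes only boundedly many values.

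\subsection{A model independent of the width}

For open sets $U_1,\ldots,U_N\subset D$, define the hitting space
\[
\Hit_m(U_1,\ldots,U_N)=\{W\in D^m:\text{every }U_j\text{ contains a row of }W\}.
\]

\begin{lemma}[Approximation by hitting spaces]\label{lem:hit}
Suppose $\Gamma>0$. For $t\le e(0)$ and $\varepsilon>0$, there are open sets $U_1,\ldots,U_N\subset D$, with $N$ depending only on $n$ and $\Gamma/\varepsilon$, such that for every $m$,
\[
O_m(t-\varepsilon)\subset\Hit_m(U_1,\ldots,U_N)\subset O_m(t+\varepsilon).
\]
\end{lemma}

\begin{proof}
Put $\rho=\varepsilon/\Gamma$ and fix a finite $\rho$-net of $D$. For each subset $S$ of the net with $J(S)\ge t$, take the set $U_S=\{w\in D:\dist(w,S)>\rho\}$. The family contains $U_\varnothing=D$. Repeating this set if necessary, we let $N$ be the number of all subsets of the net.

If the rows of $W$ miss some $U_S$, then Lemma~\ref{lem:reduce}(a) gives $t\le J(S)\le J(W)+\varepsilon$. This proves the first inclusion. If $J(W)\ge t+\varepsilon$, choose a nearest net point for each row and let $S$ be the set of chosen points. The same lemma gives $J(S)\ge J(W)-\varepsilon\ge t$, and the rows miss $U_S$. This proves the second inclusion.
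\end{proof}

\subsection{A cyclic index}

Let the width be an odd prime $p$. Put $\F=\F_p$, and let $G=\Z/p$ permute the rows cyclically. Let $P$ be the standard $2$-periodic free $\F G$-resolution of $\F$, with one generator in each nonnegative degree. Its periodicity map $P\to P$ lowers degrees by two, is surjective, and has kernel $P_0\oplus P_1$. For a $G$-invariant open set $O\subset D^p$, define
\[
\HH_q(O)=H_q\bigl(\Hom_G(P,C_*(D^p,O;\F))\bigr),\qquad q\in\Z.
\]
This is the space of homotopy classes of equivariant chain maps of degree $q$. Precomposition with the periodicity map is an operator $u$ of degree $-2$, so $\HH(O)$ is a graded $\F[u]$-module. Since $P$ is free and bounded below, $\Hom_G(P,\cdot)$ preserves short exact sequences and quasi-isomorphisms.

The augmentation of $P$, followed by the inclusion of the origin into $D^p$, defines a class $\iota_O\in\HH_0(O)$. The \emph{index} of $O$ is
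\[
h(O)=\sup\{j\ge0:\iota_O\in u^j\HH_{2j}(O)\}.
\]
An inclusion $O\subset O'$ sends $\iota_O$ to $\iota_{O'}$, and hence $h(O)\le h(O')$.

\begin{lemma}[Range and growth of the index]\label{lem:index}
\leavevmode
\begin{enumerate}
\item[(a)] If $O$ contains no fixed point of $G$, then $2h(O)\le np$.
\item[(b)] Let $O^0\subset\dots\subset O^4$ be nonempty invariant open sets with $h(O^0)\ge j$. If each of the four inclusions is zero on $\rH_k$ for $k=2j-2,2j-1,2j$, then $h(O^4)\ge j+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The pair $(D^p,O)$ has no homology above degree $np$, so $\HH_q(O)=0$ for $q>np$. It therefore suffices to prove $\iota_O\ne0$. Suppose that the map defining $\iota_O$ is null-homotopic. Lift the homotopy to $C_*(D^p;\F)$ and subtract its boundary from that map. The result is an augmentation-preserving equivariant chain map $P\to C_*(O;\F)$.

Since $p$ is prime, $G$ acts freely on $O$. There is consequently also an augmentation-preserving equivariant chain map $C_*(O;\F)\to P$, and the composite is homotopic to the identity of $P$. Taking coinvariants embeds $H_q(G;\F)=\F$ in $H_q(O/G;\F)$ for every $q\ge0$. This is impossible, because $O/G$ is a manifold of dimension $np$.

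(b) The universal coefficient sequence
\[
0\to\rH_k\otimes\F\to\rH_k(\,\cdot\,;\F)\to\operatorname{Tor}(\rH_{k-1},\F)\to0
\]
is natural. It shows that $O^0\subset O^2$ is zero on $\rH_{2j-1}(\,\cdot\,;\F)$ and that $O^2\subset O^4$ is zero on $\rH_{2j}(\,\cdot\,;\F)$. These are the homology groups of the pairs $(D^p,\cdot)$ in degrees $2j$ and $2j+1$.

Write $\iota_{O^0}=u^jx$, and represent $x$ by a chain map of degree $2j$. It sends the generator of $P_0$ to a relative $2j$-cycle, which bounds relative to $O^2$. After passing to $O^2$ and applying a chain homotopy, we may assume that $x$ vanishes on $P_0$. It then sends the generator of $P_1$ to a relative $(2j+1)$-cycle, which bounds relative to $O^4$. After a second homotopy, $x$ vanishes on $P_0\oplus P_1$ and factors through the periodicity map. Thus $x=ux'$ in $\HH(O^4)$.
\end{proof}

Call a graded $\F[u]$-module $M$ \emph{$(c,r)$-regular} if every homogeneous $x\in M$ whose degree is at distance greater than $r$ from $p\Z$ satisfies
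\begin{equation}\label{eq:regular}
\text{(i)}\quad u^{c+1}x=0\ \Longrightarrow\ u^cx=0,
\qquad\qquad
\text{(ii)}\quad u^cx\in u^{c+1}M .
\end{equation}
A $(c,r)$-regular module is also $(c+1,r+2)$-regular, so finitely many regular modules have common constants. Shifting degrees by one increases $r$ by at most one.

\begin{lemma}[Stability of regularity]\label{lem:regular}
Kernels and cokernels of degree-preserving homomorphisms between $(c,r)$-regular modules are $(c',r')$-regular. So is any extension of one $(c,r)$-regular module by another. The constants $c',r'$ depend only on $c,r$, and not on $p$.
\end{lemma}

\begin{proof}
All elements below have degrees within a bounded distance of $\deg x$, with a bound depending only on $c$. We take $\deg x$ sufficiently far from $p\Z$ that \eqref{eq:regular} applies to all of them. Iterating \eqref{eq:regular} then allows $c+1$ to be replaced by $2c+1$ in both conditions.

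Let $f:M\to M'$ be a homomorphism. Its kernel inherits (i). For $x\in\ker f$, write $u^cx=u^{2c+1}y$. Then $u^{2c+1}f(y)=0$, so $u^cy\in\ker f$. The identity $u^cx=u^{c+1}(u^cy)$ gives (ii) in the kernel.

The cokernel inherits (ii). Suppose $x\in M'$ and $u^{c+1}x=f(y)$, and write $u^cy=u^{2c+1}z$. Then $u^{2c+1}(x-f(z))=0$. Hence $u^cx=f(u^cz)$, which gives (i) in the cokernel.

Finally, let $0\to M'\to M\to M''\to0$ be exact with regular ends, and let $x\in M$. If $u^{2c+1}x=0$, then (i) in $M''$ gives $u^cx\in M'$, and (i) in $M'$ gives $u^{2c}x=0$. For general $x$, condition (ii) in $M''$ gives $u^cx=u^{c+1}y+z$ with $z\in M'$. Write $u^cz=u^{2c+1}z'$. Then $u^{2c}x=u^{2c+1}(y+z')$. Both conditions thus hold in $M$ with $2c$ in place of $c$.
\end{proof}

\begin{lemma}[The index lies near a multiple of the width]\label{lem:quantize}
For every $N\ge1$ there is an integer $K_N$ with the following property. For every odd prime $p$ and all open $U_1,\ldots,U_N\subset D$, if $O=\Hit_p(U_1,\ldots,U_N)$ has finite index, then
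\[
\dist(2h(O),p\Z)\le K_N .
\]
\end{lemma}

\begin{proof}
We first show by induction on $N$ that $\HH(O)$ is regular, with constants depending only on $N$. This step does not use finiteness of the index.

For $N=1$, the pair $(D^p,O)$ is the product pair $(D,U_1)^p$. Put $H=H_*(D,U_1;\F)$, which is concentrated in degrees $0,\ldots,n$. Choosing representing cycles and applying the shuffle cross product gives equivariant quasi-isomorphisms
\[
H^{\otimes p}\longrightarrow C_*(D,U_1;\F)^{\otimes p}\longrightarrow C_*(D^p,O;\F).
\]
The second is a quasi-isomorphism by the relative K\"unneth theorem, since $U_1$ is open.

Choose a homogeneous basis of $H$. As $p$ is an odd prime, $H^{\otimes p}$ is a direct sum of free $\F G$-modules and of the trivial modules spanned by $x^{\otimes p}$, where $x$ runs through the basis. A free summand contributes to $\HH(O)$ in a single degree, so its contribution is annihilated by $u$. A trivial summand with $\deg x=j$ contributes $H^{jp-q}(G;\F)$ in degree $q$. On this contribution $u$ is injective, and its cokernel lies in degrees $jp$ and $jp-1$. Hence $\HH(O)$ is $(1,1)$-regular.

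For $N>1$, put $O'=\Hit_p(U_1,\ldots,U_{N-1})$ and $O''=\Hit_p(U_N)$. Then
\[
O'\cap O''=O,\qquad O'\cup O''=\Hit_p(U_1\cup U_N,\ldots,U_{N-1}\cup U_N).
\]
The induction hypothesis applies to $O'$, $O''$, and $O'\cup O''$. By the relative Mayer--Vietoris sequence, $\HH(O)$ is an extension of the kernel of
\[
\HH(O')\oplus\HH(O'')\longrightarrow\HH(O'\cup O'')
\]
by the cokernel of this map, shifted by one degree. Lemma~\ref{lem:regular} completes the induction.

Let $(c,r)$ be the resulting constants, and put $K_N=\max\{r,2c\}$. Let $j=h(O)$ and write $\iota_O=u^jx$, where $\deg x=2j$. If $\dist(2j,p\Z)>K_N$, then $j>c$ and $u^cx=u^{c+1}y$ for some $y$. This gives $\iota_O=u^{j+1}y$, contradicting the definition of $j$.
\end{proof}

\subsection{Holes of fixed depth}

\begin{theorem}[Width does not remove deep holes]\label{thm:survive}
Let $e_\infty<a<b\le e(1)$. There are constants $c>0$ and $K<\infty$, depending only on $n$, $\Gamma$, and $b-a$, with the following property. For every sufficiently large prime $m$, there are $s\in\{1,\ldots,n\}$, a dimension $k$, and a level $\lambda\in[a,b-c]$ such that
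\[
|k-sm|\le K,\qquad \bb_{m,k}(\lambda)\ge c .
\]
In particular, $\sup_k\bb_{m,k}\to0$ is possible only if one neuron attains $e_\infty$.
\end{theorem}

\begin{proof}
Since $e(1)>e_\infty$, Lemma~\ref{lem:reduce}(a) implies $\Gamma>0$. Put
\[
\varepsilon=\frac{b-a}{4n+8},\qquad t_i=a+(4i+2)\varepsilon\quad(0\le i\le n+1).
\]
Apply Lemma~\ref{lem:hit} at each $t_i$, and let $K_0$ be the constant of Lemma~\ref{lem:quantize} for the resulting $N$. These choices do not depend on the width. Now let $m=p$ be an odd prime with $p>2K_0$ and $e(p)<a$. We have invariant hitting spaces $\mathcal X_i\subset D^p$ satisfying
\[
O_p(a)\subset O_p(t_i-\varepsilon)\subset\mathcal X_i\subset O_p(t_i+\varepsilon)\subset O_p(b).
\]
They increase with $i$. A fixed point of $G$ has only one distinct row, so $O_p(b)$ contains none.

By Lemmas~\ref{lem:index}(a) and~\ref{lem:quantize}, each of the $n+2$ nondecreasing numbers $2h(\mathcal X_i)$ is within $K_0$ of exactly one of $0,p,\ldots,np$. Hence two consecutive ones, with indices $i$ and $i+1$, are within $K_0$ of the same multiple $sp$. For $t_i+\varepsilon\le\lambda\le t_i+3\varepsilon$, we have $\mathcal X_i\subset O_p(\lambda)\subset\mathcal X_{i+1}$, and therefore
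\[
|2h(O_p(\lambda))-sp|\le K_0 .
\]

On this interval of length $2\varepsilon$, the nondecreasing function $h(O_p(\lambda))$ takes at most $K_0+1$ values. Divide the interval into $K_0+1$ equal closed parts. On one of them the index has a constant value $j$. Divide that part into four equal steps, each of length
\[
c=\frac{\varepsilon}{2(K_0+1)}.
\]
By Lemma~\ref{lem:index}(b), one of the four inclusions $O_p(\lambda)\subset O_p(\lambda+c)$ is nonzero on $\rH_k$ for some $k\in\{2j-2,2j-1,2j\}$. The sets are nonempty, so $k\ge0$. Lemma~\ref{lem:reduce}(c) gives $\bb_{p,k}(\lambda)\ge c$, and $|k-sp|\le K:=K_0+2$.

If $s=0$, then $k\le K$, and Theorem~\ref{thm:direct} gives $c\le11\Gamma(p-K-2)^{-1/2}$. This fails for large $p$, so $s\ge1$.
\end{proof}

For scalar inputs, the order on the line identifies the holes explicitly, and the width need not be prime.

\begin{theorem}[Scalar inputs with bias]\label{thm:scalar}
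Let $n=2$ and $X=(X_0,1)$. For all $2\le l\le m$,
\[
\bb_{m,m-l}\ge e(l-1)-e(l).
\]
\end{theorem}

\begin{proof}
We may assume $e(l)<e(l-1)$. Let $\alpha(w)\in[0,2\pi)$ be the angle of $w$ measured from $(0,-1)$. A row with $w=0$ or $\alpha(w)=0$ has $\phi_w(X)=0$. By positive homogeneity, rows on a common ray can be replaced by one unit row without increasing the penalty. Thus $J(W)<e(l-1)$ forces the nonzero rows of $W$ to have at least $l$ distinct angles in $(0,2\pi)$.

Define the continuous, positively homogeneous map
\[
\Psi(w)=\norm w_2\bigl(\sin(j\alpha(w)/2)\bigr)_{j=1}^l\in\R^l .
\]
The function $\sin(j\beta)/\sin\beta$ is a polynomial of degree $j-1$ in $\cos\beta$. Hence the values of $\Psi$ at any $l$ nonzero vectors with distinct angles in $(0,2\pi)$ are linearly independent. Applying $\Psi$ to each row maps $O_m(e(l-1))$ into the space $\mathcal V$ of $m\times l$ matrices of rank $l$.

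The space $\mathcal V$ deformation retracts onto a Stiefel manifold. We use the following standard fact \cite[\S3.D]{Hatcher}. If $l-1$ independent columns are fixed and the last runs over the unit sphere of their orthogonal complement, the resulting sphere is nonzero in $\rH_{m-l}(\mathcal V;\F_2)$.

Fix $\lambda\in(e(l),e(l-1))$ and $(v_1,\ldots,v_l)\in O_l(\lambda)$. Identify $S^{m-l}$ with the unit vectors $x\in\R^{m-l+2}$ whose coordinates sum to zero. Write $x=x^+-x^-$ for the decomposition into positive and negative parts. Let $W(x)$ have the rows $v_1,\ldots,v_{l-2}$, followed by
\[
\frac{x_i^+}{\norm{x^+}_\infty}\,v_{l-1}+\frac{x_i^-}{\norm{x^-}_\infty}\,v_l,
\qquad 1\le i\le m-l+2 .
\]
Every $v_j$ occurs as a row, so $W(x)\in O_m(\lambda)$.

In the basis $\Psi(v_1),\ldots,\Psi(v_l)$, the first $l-2$ columns of the image matrix are coordinate vectors. The last two are positive multiples of $x^+$ and $x^-$, placed in the remaining coordinates. Deform these multiples to one. A fixed invertible column operation then replaces the pair by $(x^++x^-,x)$. Finally, deform $x^++x^-$ linearly to $(1,\ldots,1)$. The rank remains $l$, since this column stays nonnegative and nonzero while $x$ has both signs.

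We have reached the sphere described above. The inclusion $O_m(\lambda)\subset O_m(e(l-1))$ is therefore nonzero on $\rH_{m-l}$. Apply Lemma~\ref{lem:reduce}(c) and let $\lambda\downarrow e(l)$.
\end{proof}

\begin{remark}[The threshold dimension]
Theorem~\ref{thm:direct} gives $\bb_{m,k}\to0$ whenever $m-k\to\infty$. This condition cannot be weakened. By Theorem~\ref{thm:scalar}, the barrier with $m-k=l$ fixed stays bounded away from zero for every scalar-input problem in which the $l$th neuron improves the optimum.
\end{remark}

\section{Discussion and Limitations}\label{sec:discussion}

In general input dimension, Theorem~\ref{thm:survive} is proved only for prime widths. This suffices to rule out decay of the largest depth, but we do not know whether the same lower bound holds at every large width. For arbitrary widths we have Proposition~\ref{prop:smith}, Theorem~\ref{thm:inverse}, and, for scalar inputs, Theorem~\ref{thm:scalar}. The constants $c$ and $K$ come from an induction over subsets of a net and are not numerically useful.

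Holes are defined through homology, so the upper bound fills a cycle by a chain and does not assert a null-homotopy. We do not claim that its exponent $1/2$ is optimal. Any better estimate for $d_N$ improves it through the first inequality of Theorem~\ref{thm:direct}.

The equivalence in Corollary~\ref{cor:equiv} concerns the exchange barrier. For the ordinary barriers, the upper bound uses the widths $d_N$ of the whole dictionary, whereas the lower bounds use the values $e(l)$ of the given problem. These bounds need not match.

Finally, a hole of high dimension need not obstruct gradient descent. Our results exclude explanations of training that rest on contractible sublevels, but they give no lower bound on training time.

\section{Conclusion}\label{sec:conclusion}

For regularized shallow ReLU networks, barrier decay extends from paths to cycles of every dimension $k$ with $m-k\to\infty$. It cannot extend to all dimensions unless one neuron is optimal. The depths of the holes bound the approximation gaps of narrower networks, and the exchange barrier decays with exactly the approximation exponent. Width thus makes the landscape nearly trivial in low dimensions, while deep holes remain in dimensions comparable to the width.

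\end{document}
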